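# Recursive PAC-Bayes: An Elementary Proof with No Loss in the Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The Recursive PAC-Bayes bound of Wu, Zhang, Chérief-Abdellatif and Seldin (2024) lets a learner update a prior repeatedly while keeping the confidence gathered at earlier stages. Its published proof passes all the probabilistic work to the PAC-Bayes-kl inequality. The constant in that inequality rests on Stirling's formula with an explicit remainder, an estimate of a singular Riemann sum, and a numerical check of small sample sizes.

We give a short, complete proof of the bound that needs none of the three. They are replaced by one observation: the sum that determines the constant is easy to bound after it is squared. The proof keeps the original constants, treats all sample sizes and all stages alike, and cites no PAC-Bayes or concentration theorem beyond Markov's inequality. A separate argument shows that the constant 6 in the bound can be lowered to 2.

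## 1 Introduction

PAC-Bayesian bounds control the expected loss of a randomized classifier through its empirical loss and its divergence from a prior (McAllester, 1998). A prior learned from data makes the divergence smaller, but the data spent on it normally drop out of the bound. Wu et al. (2024) recovered these data by comparing the loss of each posterior with a multiple of the loss of its prior, and bounding the latter in the same way. The result is their Theorem 5, the Recursive PAC-Bayes bound.

Their proof has three layers. The recursive bound uses a PAC-Bayes-split-kl inequality. That inequality uses the PAC-Bayes-kl inequality (Seeger, 2002; Maurer, 2004), which in turn uses the estimate

$$
\xi(n):=\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\le 2\sqrt n. \tag{1}
$$

The difficulty lies in the last layer. With a single stage, the recursive bound is exactly the upper half of the PAC-Bayes-kl inequality, so a proof that cites that inequality assumes a case of the theorem. We therefore compare proofs with this layer included.

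Our contribution is a proof in which (1) takes three lines of algebra, and the theorem then follows from one application of Markov's inequality and from convexity. We keep the loss decomposition and the threshold representation of Wu et al., since the bound is written in terms of them.

The two identities that we use are known. The expression of $\xi(n)$ as a sum of falling factorials is a classical Abel-type identity (Riordan, 1968), and our derivation of it is the same as that of Agrawal (2020, Lemma II.5). The closest earlier work is by Younsi (2012), who combined this identity with the telescoping sum below to prove a conjecture of Lacasse about $\xi(n)$. Neither paper derives (1). The step that we add is the squaring, which we have not seen used for this purpose.

Section 2 reviews earlier routes to (1) and explains ours. Section 3 proves (1), Section 4 proves the Recursive PAC-Bayes bound, and Section 5 compares the proofs. Appendix A, which the main proof does not use, improves the constant.

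## 2 The evolution of the kl moment bound and the idea of the proof

Let $S$ consist of $n$ independent draws from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. For a prediction rule $h\in\mathcal H$, write $\ell(h(X),Y)=\mathbb 1[h(X)\ne Y]$ and $L(h)=\mathbb E_{\mathcal D}[\ell(h(X),Y)]$. Averaging over $h\sim\rho$ is denoted by $\mathbb E_\rho$. All maps are assumed jointly measurable, and $0^0=1$.

We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(q\|p)$ for its value on Bernoulli distributions with means $q$ and $p$. The function $\mathrm{kl}$ is jointly convex (Cover and Thomas, 2006, Theorem 2.7.2). Its upper inverse is

$$
\mathrm{kl}^{-1,+}(q,\varepsilon)=\max\{p\in[0,1]:\mathrm{kl}(q\|p)\le\varepsilon\}.
$$

**Counting terms.** Each term of $\xi(n)$ is a probability, so $\xi(n)\le n+1$. This is too weak for the theorem.

**Estimating terms.** Maurer (2004) applies two-sided Stirling bounds to the three factorials in each term with $0<k<n$. He then bounds $\sum_{k=1}^{n-1}(k(n-k))^{-1/2}$ by $\int_0^1(x(1-x))^{-1/2}dx=\pi$. The outcome is $\xi(n)\le e^{1/(12n)}\sqrt{\pi n/2}+2$, which gives (1) for $n\ge8$. The other seven cases are settled by computation (Germain et al., 2015, Lemma 19).

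**Comparing with a mixture.** Inequality (1) also follows from a pointwise lower bound on the Krichevsky–Trofimov mixture (Willems et al., 1995, Lemma 1). That route needs an analytic monotonicity argument for the ratio of the mixture to the maximum likelihood. Jang et al. (2023) use regret bounds of this kind to derive PAC-Bayes inequalities through betting.

**Squaring the sum (new).** We make no estimate of the individual binomial terms. Instead we use the exact formula $\xi(n)=\sum_r a_r$, where $a_r$ is the probability that $r$ people have distinct birthdays in a year of $n$ days. The weighted sum $\sum_r ra_r$ telescopes to $n$. Squaring $\xi(n)$ produces the required weights, because exactly $2r+1$ ordered pairs of nonnegative integers have maximum $r$.

## 3 The kl moment bound for all sample sizes

**Lemma 1.** *For every $n\ge1$ we have $\xi(n)\le2\sqrt n$. Consequently, if $\hat p$ is the average of $n$ independent Bernoulli variables with mean $p$, then $\mathbb E\big[e^{n\,\mathrm{kl}(\hat p\|p)}\big]\le2\sqrt n$.*

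*Proof.* For $0\le r\le n+1$ let $a_r=\prod_{i=0}^{r-1}(1-i/n)\in[0,1]$, so that $a_0=1$ and $a_{n+1}=0$. Expand $(1-k/n)^{n-k}=\sum_{r=k}^n\binom{n-k}{r-k}(-k/n)^{r-k}$ and use $\binom nk\binom{n-k}{r-k}=\binom nr\binom rk$ to get

$$
\xi(n)=\sum_{r=0}^n\binom nr\frac1{n^r}\sum_{k=0}^r(-1)^{r-k}\binom rk k^r=\sum_{r=0}^n\binom nr\frac{r!}{n^r}=\sum_{r=0}^n a_r .
$$

The inner sum equals $r!$ because, by inclusion–exclusion, it counts the maps of an $r$-element set onto itself. Since $a_{r+1}=(1-r/n)a_r$,

$$
\sum_{r=0}^n ra_r=n\sum_{r=0}^n(a_r-a_{r+1})=n .
$$

Therefore

$$
\xi(n)^2=\sum_{r,s=0}^n a_ra_s\le\sum_{r,s=0}^n a_{\max(r,s)}=\sum_{r=0}^n(2r+1)a_r\le 2n+(n+1)\le4n .
$$

For the second claim, if $0<p<1$, then $\mathbb P(\hat p=k/n)\,e^{n\,\mathrm{kl}(k/n\|p)}$ is the $k$-th term of (1), so the expectation is $\xi(n)$. If $p\in\{0,1\}$, the expectation is 1. ∎

## 4 Recursive PAC-Bayes bound

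We describe the construction of Wu et al. in notation that also covers the first stage. Fix a data-independent partition $S=S_1\cup\dots\cup S_T$ with $S_T$ nonempty, and put

$$
U_t^{\mathrm{train}}=S_1\cup\dots\cup S_t,\qquad U_t^{\mathrm{val}}=S_t\cup\dots\cup S_T,\qquad n_t=|U_t^{\mathrm{val}}| .
$$

For $0\le t\le T$, let $\pi_t^*$ be a distribution on $\mathcal H$ that depends on the data only through $U_t^{\mathrm{train}}$, where $U_0^{\mathrm{train}}$ is empty. For $t\ge2$, let $\gamma_t\ge0$ depend on the data only through $U_{t-1}^{\mathrm{train}}$. Set $\gamma_1=0$.

At stage $t$, each point $(X,Y)$ of $U_t^{\mathrm{val}}$ receives its own independent draw $h'\sim\pi_{t-1}^*$. On the resulting triples $Z=(X,Y,h')$ define

$$
f_t(h,Z)=\ell(h(X),Y)-\gamma_t\,\ell(h'(X),Y).
$$

Let $b_{t|0}\le\dots\le b_{t|K_t}$ list the possible values of $f_t$. For $t=1$ they are $0,1$, and $K_1=1$. For $t\ge2$ they are $-\gamma_t,\,0,\,1-\gamma_t,\,1$ in nondecreasing order, and $K_t=3$. With $\alpha_{t|j}=b_{t|j}-b_{t|j-1}\ge0$ and $f_{t|j}=\mathbb 1[f_t\ge b_{t|j}]$, telescoping gives

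$$
f_t=-\gamma_t+\sum_{j=1}^{K_t}\alpha_{t|j}f_{t|j},\qquad\qquad 1=-\gamma_t+\sum_{j=1}^{K_t}\alpha_{t|j}. \tag{2}
$$

Let $F_{t|j}(h)$ be the mean of $f_{t|j}(h,Z)$ under $\mathcal D\times\pi_{t-1}^*$, and let $\hat F_{t|j}(h)$ be its average over the $n_t$ triples. For $\delta\in(0,1)$ and a distribution $\rho$ on $\mathcal H$, define

$$
\begin{aligned}
\varepsilon_t(\rho)&=\frac1{n_t}\Big(\mathrm{KL}(\rho\|\pi_{t-1}^*)+\ln\frac{2K_tT\sqrt{n_t}}{\delta}\Big),\\
\mathcal E_t(\rho)&=-\gamma_t+\sum_{j=1}^{K_t}\alpha_{t|j}\,\mathrm{kl}^{-1,+}\big(\mathbb E_\rho[\hat F_{t|j}],\,\varepsilon_t(\rho)\big),\\
\mathrm B_t(\rho)&=\mathcal E_t(\rho)+\gamma_t\,\mathrm B_{t-1}(\pi_{t-1}^*),
\end{aligned}
$$

where the last term is absent for $t=1$. These are exactly the bounds of Wu et al., with $2K_1=2$ and $2K_t=6$ for $t\ge2$.

**Theorem 2 (Recursive PAC-Bayes bound; Wu et al., 2024, Theorem 5).** *With probability at least $1-\delta$, simultaneously for all $t\in\{1,\dots,T\}$ and all distributions $\rho$ on $\mathcal H$,*

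$$
\mathbb E_\rho[L]\le\mathrm B_t(\rho),
$$

*and the inequality is strict unless $\gamma_t=0$ and $\mathbb E_\rho[L]=1$.*

*Proof.* **The event.** Let

$$
g_{t|j}(h)=n_t\,\mathrm{kl}\big(\hat F_{t|j}(h)\,\big\|\,F_{t|j}(h)\big),\qquad
W=\sum_{t=1}^T\sum_{j=1}^{K_t}\frac{\mathbb E_{\pi_{t-1}^*}[e^{g_{t|j}}]}{2K_tT\sqrt{n_t}} .
$$

Conditionally on $\pi_{t-1}^*$ and $\gamma_t$, the triples of stage $t$ are i.i.d. with law $\mathcal D\times\pi_{t-1}^*$. Exchanging the two expectations and applying Lemma 1 to each fixed $h$ shows that each numerator has mean at most $2\sqrt{n_t}$. Hence $\mathbb E[W]\le1$, and Markov's inequality gives $W<1/\delta$ with probability at least $1-\delta$. We work on this event.

**One stage.** Fix $t$ and $\rho$. We claim that for every $j$,

$$
\mathbb E_\rho[F_{t|j}]\le\mathrm{kl}^{-1,+}\big(\mathbb E_\rho[\hat F_{t|j}],\varepsilon_t(\rho)\big),\quad\text{with equality only if both sides are }1. \tag{3}
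$$

If $\mathrm{KL}(\rho\|\pi_{t-1}^*)=\infty$, the right side is 1 and the claim is clear. Otherwise let $\varphi=d\rho/d\pi_{t-1}^*$. For any $g\ge0$, concavity of the logarithm gives the standard change of measure

$$
\mathbb E_\rho[g]-\mathrm{KL}(\rho\|\pi_{t-1}^*)=\mathbb E_\rho\big[\ln(e^g/\varphi)\big]\le\ln\mathbb E_\rho[e^g/\varphi]\le\ln\mathbb E_{\pi_{t-1}^*}[e^g]. \tag{4}
$$

Convexity of $\mathrm{kl}$, then (4), then $W<1/\delta$ give

$$
n_t\,\mathrm{kl}\big(\mathbb E_\rho[\hat F_{t|j}]\,\big\|\,\mathbb E_\rho[F_{t|j}]\big)\le\mathbb E_\rho[g_{t|j}]\le\mathrm{KL}(\rho\|\pi_{t-1}^*)+\ln\mathbb E_{\pi_{t-1}^*}[e^{g_{t|j}}]<n_t\,\varepsilon_t(\rho).
$$

This proves (3), since the last inequality is strict and $\mathrm{kl}$ is continuous in its second argument. Summing (3) with weights $\alpha_{t|j}$ and using (2), we obtain

$$
\mathbb E_\rho[L]-\gamma_t\,\mathbb E_{\pi_{t-1}^*}[L]\le\mathcal E_t(\rho),\quad\text{with equality only if both sides are }1. \tag{5}
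$$

**The recursion.** For $t=1$, (5) is the assertion. For $t\ge2$, add $\gamma_t$ times the inductive inequality $\mathbb E_{\pi_{t-1}^*}[L]\le\mathrm B_{t-1}(\pi_{t-1}^*)$ to (5). This gives $\mathbb E_\rho[L]\le\mathrm B_t(\rho)$.

Equality requires equality in (5), which forces $\mathbb E_\rho[L]=1$ and $\gamma_t\mathbb E_{\pi_{t-1}^*}[L]=0$. If $\gamma_t>0$, then $\mathbb E_{\pi_{t-1}^*}[L]=0$, so the inductive inequality is strict, and so is the sum. ∎

**Discussion**

- Wu et al. write the failure event with "$\ge$", which asserts strictness without exception. The exception is necessary. If $\gamma_t=0$ and a fixed $\rho$ has $\mathbb E_\rho[L]=1$, then $\mathrm B_t(\rho)=1$ almost surely. Theorem 2 is their statement with this degenerate case corrected.
- Their listing of the four values in increasing order corresponds to $0<\gamma_t<1$. The proof covers all $\gamma_t\ge0$.
- The event $W<1/\delta$ does not involve $\rho$, so the conclusion applies to any data-dependent families of posteriors $\mathcal P_t$.

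## 5 Discussion

The table compares the two proofs with their cited dependencies included.

| Step | Wu et al. and the results they rely on | This paper |
|---|---|---|
| Terms of $\xi(n)$ | Stirling's formula with remainder | Binomial expansion and inclusion–exclusion |
| Summation | Riemann sum and a beta integral | Telescoping and squaring |
| $n<8$ | Numerical check | No separate case |
| Intermediate theorems | PAC-Bayes-kl and PAC-Bayes-split-kl | One direct Markov and convexity argument |
| First stage | Treated separately | The case $\gamma_1=0$ |

The first three rows are the substantive simplification. The last two reorganize standard steps. We close with two remarks.

- The proof of Lemma 1 actually shows $\xi(n)^2\le2n+\xi(n)$. Thus $2\sqrt{n_t}$ may be replaced throughout by $\frac12+\sqrt{2n_t+\frac14}$. Squaring does not recover the sharp asymptotic value $\sqrt{\pi n/2}$ of $\xi(n)$, which the theorem does not need.
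- The factor $K_t$ pays for controlling the thresholds one at a time. Appendix A removes it with a somewhat longer argument based on the same lemma.

## References

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66, 2020. arXiv:1904.02291.

T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42, 1996.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *Journal of Machine Learning Research*, 16, 2015.

K. Jang, K.-S. Jun, I. Kuzborskij, and F. Orabona. Tighter PAC-Bayes bounds through coin-betting. *COLT*, 2023. arXiv:2302.05829.

A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

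D. McAllester. Some PAC-Bayesian theorems. *COLT*, 1998.

J. Riordan. *Combinatorial Identities*. Wiley, 1968.

M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *Journal of Machine Learning Research*, 3, 2002.

F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens. The context-tree weighting method: Basic properties. *IEEE Transactions on Information Theory*, 41, 1995.

Y.-S. Wu, Y. Zhang, B.-E. Chérief-Abdellatif, and Y. Seldin. Recursive PAC-Bayes: A frequentist approach to sequential prior updates with no information loss. *NeurIPS*, 2024. arXiv:2405.14681.

M. Younsi. Proof of a combinatorial conjecture coming from the PAC-Bayesian machine learning theory. arXiv:1209.0824, 2012.

## A Removing the cost of the thresholds

The first half of the next proof uses the optimal betting wealth of Jang et al. (2023) and the product expansion of Cover and Ordentlich (1996). The second half shows that a single bet controls all the thresholds.

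**Theorem 3.** *Theorem 2 remains true with $2K_t$ replaced by $2$ in the definition of $\varepsilon_t(\rho)$.*

*Proof.* By a union bound and the recursion above, it suffices to show that for each $t$, (5) holds for all $\rho$ with probability at least $1-\delta/T$. Condition on $\pi=\pi_{t-1}^*$ and $\gamma_t$, write $m=n_t$, and drop the index $t$. Let $Z_1,\dots,Z_m$ be the triples and let $F(h)=\mathbb E[f(h,Z)]\le1$.

**The event.** Define

$$
M(h)=\sup_{c>1}\prod_{i=1}^m\frac{c-f(h,Z_i)}{c-F(h)}\ \ge1 .
$$

If $F(h)=1$, then $M(h)=1$ almost surely. Otherwise the $i$-th factor equals $1-\theta+\theta V_i$, where

$$
\theta=\frac{1-F(h)}{c-F(h)}\in(0,1),\qquad V_i=\frac{1-f(h,Z_i)}{1-F(h)} .
$$

The $V_i$ are independent and nonnegative, with mean 1. Expanding the product and maximizing each coefficient over $\theta$ gives

$$
M(h)\le\sum_{I\subseteq\{1,\dots,m\}}\Big(\frac{|I|}m\Big)^{|I|}\Big(1-\frac{|I|}m\Big)^{m-|I|}\prod_{i\in I}V_i .
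$$

The right side has mean $\xi(m)\le2\sqrt m$. By Markov's inequality, $\mathbb E_\pi[M]<2T\sqrt m/\delta$ with probability at least $1-\delta/T$. We work on this event.

Fix $\rho$, and let $\Delta=\mathbb E_\rho[F]$, which is the left side of (5). If $\mathcal E=1$, then (5) is trivial. Assume therefore that $\mathcal E<1$, which implies $\varepsilon<\infty$. Let $\hat{\mathbb E}$ average over $h\sim\rho$ and a uniformly chosen $Z_i$. Applying (4) with $g=\ln M$, and Jensen's inequality to $\ln(c-F)$, gives for all $c>1$

$$
\hat{\mathbb E}[\ln(c-f)]\le\ln(c-\Delta)+\varepsilon',\qquad
\varepsilon':=\frac{\mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi[M]}m<\varepsilon . \tag{6}
$$

**The choice of $c$.** Put $q_j=\hat{\mathbb E}[f_{|j}]$ and $u_j=\mathrm{kl}^{-1,+}(q_j,\varepsilon)$. The set $J=\{j:\alpha_j>0,\ q_j<1\}$ is nonempty because $\mathcal E<1$. For $j\in J$ we have $q_j<u_j<1$ and $\mathrm{kl}(q_j\|u_j)=\varepsilon$. For these $j$ define

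$$
s_j=\frac{u_j(1-u_j)}{u_j-q_j}\ge1-u_j,\qquad w_j=1+\frac{u_j-f_{|j}}{s_j}.
$$

Then $w_j=q_j/u_j$ when $f_{|j}=1$, and $w_j=(1-q_j)/(1-u_j)$ when $f_{|j}=0$. Hence $\hat{\mathbb E}[\ln w_j]=\varepsilon$.

Let $s=\sum_{j\in J}\alpha_js_j>0$ and $c_0=\mathcal E+s$. Every $j\notin J$ has $\alpha_j=0$ or $u_j=1$, so (2) gives

$$
c_0-1=\sum_{j\in J}\alpha_j(s_j+u_j-1)\ge0,\qquad
c_0-f=s+\sum_{j}\alpha_j(u_j-f_{|j})\ge s\sum_{j\in J}\frac{\alpha_js_j}{s}\,w_j .
$$

The last sum is a convex combination, so concavity of the logarithm gives $\hat{\mathbb E}[\ln(c-f)]\ge\ln s+\varepsilon$ for every $c>c_0$. Combining this with (6) and letting $c\downarrow c_0$ yields

$$
\mathcal E+s-\Delta\ge s\,e^{\varepsilon-\varepsilon'}>s .
$$

Thus $\Delta<\mathcal E$, which proves (5). ∎
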